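# How Much Averaging Does Parallel Non-overlapping Domain Decomposition for Dual Total Variation Denoising Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** The parallel domain decomposition method of Hintermüller and Langer averages the local solutions with the previous iterate. We determine how far this averaging can be reduced for the box-constrained pre-dual problem with exactly solved subproblems. Let $\tau\in(0,1]$ be the weight of the local solutions. On square windows in two dimensions the method converges for all $\tau\le 2/3$, and no larger weight works at all resolutions. Above $2/3$ failure is typical. For any image with fixed Gaussian noise level, a fixed regularization parameter $\alpha$, fixed windows and zero initialization, every cross point ends in a permanent oscillation, with probability tending to one as the mesh size $h$ tends to zero. The resulting $L^2$-error is bounded below by a multiple of $\alpha$. Nevertheless, for bounded data and every $\tau\in(0,1]$, the image assembled from the local solutions has long-run root mean square error $O(h^{1/2})$. For every $\tau>2/3$, and $\alpha$ small relative to the windows, an example shows that this order is sharp, even if the output is averaged over the iterations.

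**Keywords** Domain decomposition · Total variation · Pre-dual · Block Jacobi method · Relaxation · Cross points · Lower bounds

## 1 Introduction

The model of Rudin, Osher and Fatemi [12] restores a noisy image $f$ by balancing a quadratic data term against the total variation, weighted by $\alpha>0$. For the anisotropic total variation, the restored image is $u^*=f+\operatorname{div}\mathbf p^*$, where $\mathbf p^*$ solves the pre-dual problem [5]

$$
\min\ \tfrac12\|\operatorname{div}\mathbf p+f\|^2\quad\text{subject to}\quad-\alpha\mathbf 1\le \mathbf p\le\alpha\mathbf 1. \tag{1}
$$

Decomposition methods for the primal problem, such as those in [3], need not reach the minimizer [7]. The constraint in (1), in contrast, separates over disjoint subdomains. Hintermüller and Langer [6] used this to obtain convergent sequential and parallel methods in a discrete setting. Their parallel method computes local solutions $\hat{\mathbf p}_i^{(k)}$ on $D$ subdomains and sets

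$$
\mathbf p^{(k+1)}=(1-\tau)\mathbf p^{(k)}+\tau\sum_{i=1}^D\hat{\mathbf p}_i^{(k)},
$$

with $\tau=1/2$ for $D=2$. They attribute its larger iteration counts to this averaging. They also report that the choice $\tau=1$ can fail in experiments, and conclude that averaging is needed in practice as well as in theory [6, Section 5.1].

The closest later result is due to Lee and Park [8]. They prove the energy rate $O(1/k)$ for $\tau=1/N_c$, where $N_c$ is the number of colors of the decomposition, and they accelerate a modified method. For windows their analysis requires $\tau\le1/3$. The analyses of overlapping and abstract Schwarz methods in [2,10,11] also give sufficient conditions on the weight. To our knowledge, neither the largest admissible weight for (1) nor the behavior beyond it has been determined.

We answer both questions for exactly solved subproblems. Consider the unit square with mesh size $h$, split into square windows of side $H$, and let $X$ be the set of pixels at the cross points.

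- The method converges for all data if $\tau\le2/3$, and this bound is optimal among those independent of $h$. In three dimensions it becomes $1/2$ (Corollary 1).
- Let $\tau>2/3$ and $\mathbf p^{(0)}=0$, and let $f$ contain Gaussian noise. Keep $\tau,\alpha,H$ and the noise level fixed and let $h\to0$. With probability tending to one, the $L^2$-error of $f+\operatorname{div}\mathbf p^{(k)}$ eventually stays above
$$\frac{4\tau}{(2-\tau)^2}\,\alpha\sqrt{|X|}-o(1)$$
(Corollary 2). For $\tau<1$ this is the exact limit of the long-run root mean square error (Corollary 3). Thus the error jumps from $0$ to $\frac32\alpha\sqrt{|X|}$ at the threshold.
- For bounded data and every $\tau\le1$, the image pieced together from the local solutions has long-run mean square error $O(h)$ (Theorem 3). For $\tau>2/3$, data in $[0,1]$ and $h\ll\alpha\le H/51$, the worst case is of exact order $\alpha h|X|$ (Theorem 4).

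The first result is the elementary part. It rests on the spectral condition familiar from linear subspace correction [13] and projected Jacobi methods [9]. The other two concern the nonlinear regime, in which the constraints limit the instability. They use two properties of the local images. These are bounded independently of the interface data, and they are constant near the corners of a window while the interface data are small. The first property reduces the iteration at a cross point to a perturbed recursion in three variables. The second shows that the rest of the image cannot cancel the noise at that point.

Section 2 fixes the notation. Section 3 determines the admissible weights, Section 4 treats noisy images, and Section 5 gives matching bounds for the accuracy above the threshold.

## 2 Notations

We use the discretization of [6]. Let $\Omega=\{1,\dots,N\}^2$ and $h=1/N$. An *edge* is a pair $e=(z,z+\mathbf e_l)$ of pixels in $\Omega$, where $\mathbf e_1,\mathbf e_2$ are the unit vectors. Images are functions on pixels, and dual variables are functions on edges. We absorb the factor $1/h$ into the dual variable and set

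$$
\nabla u(z,z')=u(z')-u(z),\qquad
\operatorname{div}\mathbf p(z)=\sum_{l}\big(\mathbf p(z,z+\mathbf e_l)-\mathbf p(z-\mathbf e_l,z)\big),
$$

where missing edges contribute zero. Then $\operatorname{div}=-\nabla^*$, and the feasible set is

$$
C=\{\mathbf p:\ |\mathbf p(e)|\le a\text{ for all }e\},\qquad a:=\alpha/h .
$$

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and scalar product. The discrete $L^2$-norms are $\|u\|_{\ell^2(S)}^2=h^2\sum_{z\in S}u(z)^2$ and $\|u\|_{\mathcal H}=\|u\|_{\ell^2(\Omega)}$. We write $[t]_a$ for the projection of $t\in\mathbb R$ onto $[-a,a]$.

We call $\mathbf q\in C$ *aligned* with $w$ on an edge $e$ if $\mathbf q(e)=a\operatorname{sign}\nabla w(e)$ whenever $\nabla w(e)\ne0$. The optimality condition for (1) says that $\mathbf p^*$ is aligned with $u^*$ on all edges.

Let $\Omega_1,\dots,\Omega_D$ be a partition of $\Omega$, and let $E_i$ be the set of edges starting in $\Omega_i$. We denote by $\mathbf p_i$ the restriction of $\mathbf p$ to $E_i$, extended by zero, and put $C_i=\{\mathbf p_i:\mathbf p\in C\}$. Let $\widetilde\Omega_i$ consist of $\Omega_i$ and the endpoints of the edges in $E_i$. Subdomain $i$ *touches* the pixels of $\widetilde\Omega_i$. Each pixel is touched by at most three subdomains. Those touched by three are the *cross pixels*, and they form the set $X$.

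By *windows* we mean the partition into $m^2$ squares of side $n$, where $N=mn$ and $m,n\ge2$. In this case $H=nh$ and

$$
X=\{(1+jn,\,1+ln):\ 1\le j,l\le m-1\}.
$$

## 3 The Admissible Weights

In this section we allow the more general objective $J(\mathbf p)=\frac12\|T\mathbf p+g\|^2$ on $C$, with a linear map $T\ne0$; cf. [6, Remark 1]. Denoising corresponds to $T=\operatorname{div}$ and $g=f$.

**Algorithm 1** (parallel method with weight $\tau\in(0,1]$)

- Choose $\mathbf p^{(0)}\in C$.
- For $k=0,1,\dots$ compute

$$
\hat{\mathbf p}^{(k)}_i\in\arg\min_{\mathbf q\in C_i}J\Big(\mathbf q+\sum_{j\ne i}\mathbf p^{(k)}_j\Big)\quad(i=1,\dots,D),
$$
$$
\hat{\mathbf p}^{(k)}=\sum_i\hat{\mathbf p}_i^{(k)},\qquad \mathbf p^{(k+1)}=(1-\tau)\mathbf p^{(k)}+\tau\hat{\mathbf p}^{(k)}.
$$

Put $s_i^{(k)}=T\mathbf p_i^{(k)}$, $\hat s_i^{(k)}=T\hat{\mathbf p}_i^{(k)}$ and $d_i^{(k)}=\hat s_i^{(k)}-s_i^{(k)}$. The *current image* and the *local images* are

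$$
u^{(k)}=g+T\mathbf p^{(k)},\qquad u_i^{(k)}=u^{(k)}+d_i^{(k)} .
$$

The vector $\hat s_i^{(k)}$ is the projection of $-g-\sum_{j\ne i}s_j^{(k)}$ onto the convex set $TC_i$. Hence none of these quantities depends on which local minimizers are selected.

Fix a minimizer $\mathbf p^*$ and set $u^*=g+T\mathbf p^*$ and

$$
\sigma_i^{(k)}=s_i^{(k)}-T\mathbf p_i^*,\qquad W_k=\sum_i\|\sigma_i^{(k)}\|^2,\qquad \mathcal E_k=J(\mathbf p^{(k)})-J(\mathbf p^*).
$$

Let $P_i$ be the orthogonal projection onto the span of $TC_i$. We define

$$
\Lambda:=\max_{\mathbf q}\frac{\|\sum_iT\mathbf q_i\|^2}{\sum_i\|T\mathbf q_i\|^2}
=\max_{w}\frac{\sum_i\|P_iw\|^2}{\|w\|^2}, \tag{2}
$$

where vanishing denominators are excluded. The two expressions are the squared norms of the map $(s_i)_i\mapsto\sum_is_i$ and of its adjoint.

**Theorem 1** *Let $\tau\in(0,1]$.*

*(i) If $\tau\Lambda<2$, then for every $g$ and every $\mathbf p^{(0)}\in C$,*

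$$
\tfrac12\|u^{(k)}-u^*\|^2\le\mathcal E_k\le\frac1{2\tau(k+1)}\Big(W_0+\frac{4\mathcal E_0}{2-\tau\Lambda}\Big).
$$

*(ii) If $\tau\Lambda\ge2$, then for $g=0$ there is $\mathbf p^{(0)}\in C$ with $u^{(k)}=(-1)^ku^{(0)}\ne0=u^*$ for all $k$.*

*Proof* (i) The first inequality follows from the optimality of $\mathbf p^*$. For the second we telescope the same quantity $W_k$ as in [8]. We omit the index $k$ on vectors. The local optimality conditions are

$$
\langle u+d_i,\ \hat s_i-s\rangle\le0\qquad\text{for all }s\in TC_i. \tag{3}
$$

Taking $s=s_i$ gives $\beta_k:=-\sum_i\langle u,d_i\rangle\ge\sum_i\|d_i\|^2$. Therefore

$$
\mathcal E_k-\mathcal E_{k+1}=\tau\beta_k-\frac{\tau^2}2\Big\|\sum_id_i\Big\|^2\ge\tau\Big(1-\frac{\tau\Lambda}2\Big)\beta_k .
$$

Thus $\mathcal E_k$ is nonincreasing and $\tau\sum_k\beta_k\le2\mathcal E_0/(2-\tau\Lambda)$.

Next take $s=T\mathbf p_i^*$ in (3). Since $\mathcal E_k\le\langle u,u-u^*\rangle$, summation over $i$ yields

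$$
\sum_i\langle d_i,\sigma_i\rangle\le\beta_k-\mathcal E_k-\sum_i\|d_i\|^2 .
$$

As $\sigma_i^{(k+1)}=\sigma_i+\tau d_i$, we obtain $W_{k+1}\le W_k+2\tau(\beta_k-\mathcal E_k)$. Summing over the iterations proves the claim.

(ii) Let $\mathbf q$ minimize $\Phi(\mathbf q)=2\sum_i\|T\mathbf q_i\|^2-\tau\|T\mathbf q\|^2$ over $C$. We may assume $T\mathbf q\neq0$. This is automatic if the minimum is negative. If the minimum is zero, a small multiple of a maximizer in (2) attains it.

Put $r=\tau/(2-\tau)\le1$. As a function of $\mathbf q_i$, and up to an additive constant, $\Phi$ equals

$$
(2-\tau)\Big\|T\mathbf q_i-r\sum_{j\ne i}T\mathbf q_j\Big\|^2 .
$$

For $\mathbf p^{(0)}=r\mathbf q$ we may therefore select $\hat{\mathbf p}^{(0)}=-\mathbf q$. Then $\mathbf p^{(1)}=((1-\tau)r-\tau)\mathbf q=-\mathbf p^{(0)}$, and the assertion follows by symmetry. ∎

Period two is a familiar feature of simultaneous updates with symmetric couplings; see [4]. We now estimate $\Lambda$. In part (a) below, the definitions of Section 2 are used on $\{1,\dots,N\}^d$.

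**Corollary 1**

*(a) For denoising on cubic windows of side $n$ in dimension $d\ge2$,*

$$
(d+1)(1-n^{-d})\le\Lambda<d+1 .
$$

*Hence every $\tau\le2/(d+1)$ gives convergence for all data and initial values, and every larger weight fails to do so when $n$ is large.*

*(b) For two-dimensional denoising on $D\ge2$ stripes, $\Lambda=2$. Hence convergence for all data and initial values holds exactly when $\tau<1$.*

*(c) Let $N$ be even, and let $G$ be the periodic blur with weight $1/2$ at the center and $1/8$ at the four neighbors. Consider the deconvolution problem of [6, Remark 1], where $T=(\kappa I+G^*G)^{-1/2}\operatorname{div}$. If all $E_i$ are nonempty, then $\Lambda\to D$ as $\kappa\to0$. Hence every $\tau>2/D$ fails for some initial value when $\kappa$ is small.*

*Proof* For $T=\operatorname{div}$, the edges in $E_i$ connect $\widetilde\Omega_i$. The range of $P_i$ therefore consists of the images supported in $\widetilde\Omega_i$ with sum zero. By the Cauchy–Schwarz inequality at each pixel, $\Lambda$ is at most the largest number of subdomains touching one pixel.

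(a) This number is $d+1$. If $x$ is touched by $d+1$ windows, then $\|P_i1_{\{x\}}\|^2=1-|\widetilde\Omega_i|^{-1}\ge1-n^{-d}$ for each of them. This proves the lower bound.

Suppose that $\Lambda=d+1$ is attained by $s_i=\operatorname{div}\mathbf q_i$. Equality in the Cauchy–Schwarz inequality forces all $s_i$ to vanish at pixels touched by at most $d$ windows. At every other pixel the $d+1$ values agree. Among the pixels where this common value is nonzero, choose $x$ with the smallest first coordinate, and let $\Omega_i$ contain $x-\mathbf e_1$. Every other pixel of $\widetilde\Omega_i$ touched by $d+1$ windows has first coordinate $x_1-n$. Thus $\sum_zs_i(z)=s_i(x)\ne0$, a contradiction.

(b) At most two stripes touch a pixel. A nonzero image with sum zero, supported on the line of pixels shared by two stripes, lies in both ranges. Hence $\Lambda=2$.

(c) Always $\Lambda\le D$. The symbol of $G$ is $\frac12+\frac14(\cos\omega_1+\cos\omega_2)$, so its kernel is spanned by $w(z)=(-1)^{z_1+z_2}$. Consequently $\sqrt\kappa\,T\mathbf q\to\langle\operatorname{div}\mathbf q,w\rangle w/\|w\|^2$. Since $\nabla w$ vanishes on no edge, we can choose $\mathbf q$ with $\langle\operatorname{div}\mathbf q_i,w\rangle=1$ for all $i$. The first quotient in (2) then tends to $D$. ∎

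## 4 Failure for Noisy Images

Theorem 1(ii) uses a special initial value. We now show that failure is also typical for $\mathbf p^{(0)}=0$.

From here on we consider two-dimensional denoising. Local optimality means that $\hat{\mathbf p}^{(k)}$ is aligned with $u_i^{(k)}$ on $E_i$. We define the *assembled image* by

$$
v^{(k)}(z):=u_i^{(k)}(z)\qquad\text{for }z\in\Omega_i .
$$

Throughout this section the subdomains are windows, $|f|\le M$ on $\Omega$, and

$$
B:=M+4a/n=M+4\alpha/H .
$$

### 4.1 Two Properties of the Local Images

An edge is *inner* for a square $Q\subset\Omega$ if both endpoints lie in $Q$, and *outer* if exactly one does.

**Proposition 1** *Let $Q\subset\Omega$ be a square of side $L$, let $\mathbf q\in C$, and put $w=f+\operatorname{div}\mathbf q$. If $\mathbf q$ is aligned with $w$ on the inner edges of $Q$, then*

$$
\min_Qf-\frac{4a}L\le w\le\max_Qf+\frac{4a}L\qquad\text{on }Q.
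$$

*In particular, $|u^*|\le B$ and $|v^{(k)}|\le B$ for all $k$, all $\tau\in(0,1]$ and all $\mathbf p^{(0)}\in C$.*

*Proof* Along each row and each column of $Q$, replace the values on the inner edges by the linear interpolant of the values on the two outer edges. Missing edges count as zero. The result $\mathbf q'$ lies in $C$ and satisfies $|\operatorname{div}\mathbf q'|\le4a/L$ on $Q$.

Let $S$ be the set where $w|_Q$ is maximal. On an inner edge with $\nabla1_S\ne0$, alignment gives $\mathbf q=a\nabla1_S$. Hence

$$
\sum_S\operatorname{div}(\mathbf q'-\mathbf q)=\langle\nabla1_S,\mathbf q-\mathbf q'\rangle\ge0 .
$$

It follows that $|S|\max_Qw\le\sum_S(f+\operatorname{div}\mathbf q')$, which proves the upper bound. The lower bound follows by changing signs. For the last assertion, take $Q$ to be a window. ∎

The next proof uses the standard technique of comparing perimeters of level sets; see [1].

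**Proposition 2** *In the setting of Proposition 1, let $Q$ be a window, and let $\ell\ge1$ be an integer with $40B\ell<a$. If $|\mathbf q|\le B\ell$ on the outer edges of $Q$, then $w$ is constant on each of the four corner squares of $Q$ of side $\ell$.*

*Proof* Since $B\ge4a/n$, we have $4\ell<n$. Identify $Q$ with $[0,n]^2$ and its pixels with unit squares, placing the corner in question at the origin. For a set $S$ of pixels in $Q$, let $\partial S$ be the set of unit segments separating $S$ from $Q\setminus S$. Each lattice point in $(0,n)^2$ meets an even number of segments of $\partial S$.

Conversely, suppose that a set $Z$ of unit segments in $[0,4\ell]^2$, none lying on an axis, has this parity property. Then $Z=\partial Y$ for a set of pixels $Y\subset[0,4\ell]^2$, and $\partial(S\triangle Y)=\partial S\,\triangle\, Z$.

Let $\mathbf q^\circ$ be the restriction of $\mathbf q$ to the inner edges. For every $S'\subset Q$ we have $-\sum_{S'}\operatorname{div}\mathbf q^\circ\le a|\partial S'|$. By alignment, equality holds for each superlevel set $S=\{z\in Q:w(z)>t\}$.

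For $Y\subset[0,4\ell]^2$, let $\mu(Y)$ be the number of rows meeting $Y$ plus the number of columns meeting $Y$. Then $|Y|\le2\ell\mu(Y)$, and at most $\mu(Y)$ outer edges meet $Y$. Since $|\operatorname{div}\mathbf q|=|w-f|\le2B$ on $Q$, every superlevel set satisfies

$$
a\big(|\partial S|-|\partial(S\triangle Y)|\big)\le\sum_Y|\operatorname{div}\mathbf q^\circ|\le2B|Y|+B\ell\mu(Y)\le5B\ell\,\mu(Y). \tag{4}
$$

Suppose that $w$ is not constant on $[0,\ell]^2$. Then some $\partial S$ has a segment in $[0,\ell]^2$. Extend this segment within $\partial S$ at both ends, without repeating segments. Stop at an end when it reaches the boundary of $[0,4\ell]^2$, and stop altogether if the trail closes. The parity property leaves two cases.

*Case 1: the trail $Z$ is closed or has both ends on the axes.* Write $Z=\partial Y$. Each row meeting $Y$ contains a vertical segment of $Z$, and each such column contains a horizontal one. Hence $\mu(Y)\le|Z|$. The left side of (4) equals $a|Z|$, so $a\le5B\ell$, a contradiction.

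*Case 2: a subtrail joins a point $z\in[0,\ell]^2$ to a point $z'$ with $\max(z_1',z_2')=4\ell$.* Its length is at least

$$
z_1'+z_2'-2\ell=2\ell+\min(z_1',z_2').
$$

Join $z$ and $z'$ to their nearest axes by straight lines. These have total length at most $\ell+\min(z_1',z_2')$. The sum modulo two of the subtrail and the two lines equals $\partial Y$ for some $Y\subset[0,4\ell]^2$, and $|\partial S|-|\partial(S\triangle Y)|\ge\ell$. Since $\mu(Y)\le8\ell$, (4) gives $a\le40B\ell$, again a contradiction. ∎

### 4.2 The Iteration at a Cross Pixel

If $z\in\widetilde\Omega_i\setminus\Omega_i$, then exactly one edge $(y,z)\in E_i$ meets $z$, and $\hat s_i^{(k)}(z)=-\hat{\mathbf p}^{(k)}(y,z)$. The definition of $u_i^{(k)}$, together with alignment on this edge, gives

$$
\hat s_i^{(k)}(z)=
\begin{cases}
v^{(k)}(z)-f(z)-\sum_{j\ne i}s_j^{(k)}(z),& z\in\Omega_i,\\[1mm]
\big[v^{(k)}(y)-f(z)-\sum_{j\ne i}s_j^{(k)}(z)\big]_a,& z\in\widetilde\Omega_i\setminus\Omega_i .
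\end{cases} \tag{5}
$$

Fix $x\in X$. Put $y_0=x$, $y_1=x-\mathbf e_1$ and $y_2=x-\mathbf e_2$, and label the windows containing these pixels by $0,1,2$. Each $y_j$ is a corner pixel of its window. We abbreviate

$$
t_j^k=s_j^{(k)}(x),\qquad c_j^k=v^{(k)}(y_j),\qquad \lambda=3\tau-1,\qquad A_\tau=\frac{4\tau}{(2-\tau)^2}.
$$

By Proposition 1, $|c_j^k|\le B$.

We say that $x$ *locks* if there is a sign $\varsigma\in\{\pm1\}$ such that

$$
\hat{\mathbf p}^{(k)}(y_1,x)=\hat{\mathbf p}^{(k)}(y_2,x)=\varsigma(-1)^ka\qquad\text{for all sufficiently large }k.
$$

This property does not depend on the selection of local minimizers.

**Proposition 3** *Let $2/3<\tau\le1$ and $\mathbf p^{(0)}=0$.*

*(i) If $x$ locks, then $\limsup_{k\to\infty}\big|\,|u^{(k)}(x)-u^*(x)|-A_\tau a\,\big|\le4B$.*

*(ii) Suppose that $K:=\lfloor(3\tau-2)a/(144B)\rfloor\ge1$ and that $x$ does not lock. Then $|u^{(K)}(x)|\le3a/2$, and*

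$$
u^{(k+1)}(x)=-\lambda u^{(k)}(x)+\tau(c_0^k+c_1^k+c_2^k)\qquad(0\le k<K). \tag{6}
$$

*Proof* For a sign $\varsigma$ put $T_j^k=\varsigma(-1)^kt_j^k$. By (5),

$$
\begin{aligned}
T_0^{k+1}&=-(1-\tau)T_0^k+\tau\,(T_1^k+T_2^k+\nu_0^k),\\
T_l^{k+1}&=-(1-\tau)T_l^k+\tau\,\big[T_0^k+T_{3-l}^k+\nu_l^k\big]_a\qquad(l=1,2),
\end{aligned} \tag{7}
$$

where $|\nu_j^k|\le2B$. Locking with sign $\varsigma$ means that both brackets eventually equal $a$.

(i) Let $r=\tau/(2-\tau)$. The second line of (7) gives $T_1^k,T_2^k\to ra$. The first line then gives $\limsup_k|T_0^k-2r^2a|\le2B$. The claim follows from $2r+2r^2=A_\tau$ and $|f(x)-u^*(x)|\le2B$.

(ii) Put $\gamma=(3\tau-2)a/2$ and $\eta=\gamma/18$, so that $4BK\le\eta$. Write $T_j^k=a/2+\xi_j^k$. We first show that $x$ locks if, for some $k$ and some sign,

$$
-\eta\le\xi_1^k,\xi_2^k\le\gamma+\eta,\qquad-\eta\le\xi_0^k\le(1+2\tau)\gamma+3\eta. \tag{8}
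$$

In this region (7) becomes

$$
\begin{aligned}
\xi_0^{k+1}&=\gamma-(1-\tau)\xi_0^k+\tau(\xi_1^k+\xi_2^k+\nu_0^k),\\
\xi_l^{k+1}&=\gamma-(1-\tau)\xi_l^k+\tau\min\{0,\ \xi_0^k+\xi_{3-l}^k+\nu_l^k\}.
\end{aligned}
$$

We have $|\nu_j^k|\le\eta$, $1-\tau\le1/3$ and $(1-\tau)(1+2\tau)\le7/9$. Hence

$$
\eta\le\gamma-\tfrac13(\gamma+\eta)-3\eta\le\xi_l^{k+1}\le\gamma+\eta,
$$
$$
\eta=\tfrac29\gamma-3\eta\le\xi_0^{k+1}\le(1+2\tau)\gamma+3\eta .
$$

Thus (8) is invariant, and all $\xi_j$ are at least $\eta$ from the next step on. Both brackets in (7) then equal $a$, so $x$ locks.

Now suppose that $\max_j|t_j^k|>a/2-B$ for some $k\le K$, and let $k_1\ge1$ be the first such index. For $k<k_1$ the projections in (5) are inactive at $x$, and therefore

$$
t_j^{k+1}=t_j^k+\tau\big(c_j^k-u^{(k)}(x)\big)
=-\lambda t_j^k+\tau\sum_{l=0}^2(t_j^k-t_l^k)+\tau\big(c_j^k-f(x)\big). \tag{9}
$$

The first expression shows that $|t_j^k-t_l^k|\le2Bk$ for $k\le k_1$. The second then gives

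$$
|t_j^{k_1}|\le\lambda a/2+4Bk_1\le a/2+\gamma+\eta .
$$

Moreover, the three numbers $t_j^{k_1}$ have the same sign and modulus at least $a/2-B-2Bk_1\ge a/2-\eta$. Thus (8) holds at $k_1$ for a suitable $\varsigma$, and $x$ locks, contrary to the assumption.

Hence $|t_j^k|\le a/2-B$ for all $k\le K$. This bounds $u^{(K)}(x)$, and summing (9) over $j$ gives (6). ∎

Since $\lambda>1$, the recursion (6) amplifies any change of $f(x)$ unless the terms $c_j^k$ compensate for it. Proposition 2 rules out such a compensation during the first iterations.

**Theorem 2** *Let $2/3<\tau\le1$, $\theta=\log_2(3\tau-1)>0$ and $\mathbf p^{(0)}=0$. Let $x$ be a cross pixel of a decomposition into windows, and prescribe arbitrary values of $f$ in $[-M,M]$ on $\Omega\setminus\{x\}$. Then the values $f(x)\in[-M,M]$ for which $x$ does not lock lie in an interval of length at most*

$$
C_\tau\,B\,(Bh/\alpha)^{\theta},
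$$

*where $C_\tau$ depends only on $\tau$.*

*Proof* Put $\rho=a/B$. Since $2M\le2B$, we may enlarge $C_\tau$ and assume that $\rho$ exceeds any given constant depending on $\tau$. Let $K\ge1$ be as in Proposition 3, and set

$$
\ell=\lfloor\rho/41\rfloor\ge12,\qquad K'=\lfloor\log_2(\ell/12)\rfloor .
$$

Consider two data that differ only at $x$, by an amount $\delta>0$, and suppose that $x$ locks for neither. We write $\Delta$ for the difference of a quantity between the two runs.

*Step 1: the corners are flat.* In either run, let $b_k$ be the maximum of $|s_i^{(k)}(z)|$ over all $i$ and all pixels $z$ touched by several windows. By (5), $|\hat s_i^{(k)}(z)|\le2b_k+2B$ at these pixels. Hence $b_{k+1}\le2b_k+2B$, and $b_k\le2B(2^k-1)$.

On every edge joining different windows, both $|\mathbf p^{(k)}|$ and $|\hat{\mathbf p}^{(k)}|$ are therefore at most $4B2^k$. For $k<K'$ this is at most $B\ell$. By Proposition 2, $u_j^{(k)}$ is then constant on the corner square of side $\ell$ at $y_j$, in both runs. Thus

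$$
\ell\,|\Delta c_j^k|\le\big\|\Delta u_j^{(k)}|_{\widetilde\Omega_j}\big\|\qquad(k<K',\ j=0,1,2). \tag{10}
$$

*Step 2: growth of the perturbation.* Let $g_i^{(k)}$ be the restriction of $f+\sum_{j\ne i}s_j^{(k)}$ to $\widetilde\Omega_i$. The projection onto a closed convex set is nonexpansive, and so is the identity minus this projection. Hence both $\|\Delta\hat s_i^{(k)}\|$ and $\|\Delta u_i^{(k)}|_{\widetilde\Omega_i}\|$ are at most $\|\Delta g_i^{(k)}\|$.

Put $\varepsilon_k=(\sum_i\|\Delta s_i^{(k)}\|^2)^{1/2}$. At most three windows touch each pixel, so

$$
\Big(\sum_i\|\Delta g_i^{(k)}\|^2\Big)^{1/2}\le2\varepsilon_k+\sqrt3\,\delta,\qquad \varepsilon_{k+1}\le2\varepsilon_k+\sqrt3\,\delta .
$$

As $\varepsilon_0=0$, we get $\varepsilon_k\le\sqrt3(2^k-1)\delta$. Combining this with (10) and the Cauchy–Schwarz inequality gives

$$
\sum_{j=0}^2|\Delta c_j^k|\le\frac{6\cdot2^k}{\ell}\,\delta\qquad(k<K'). \tag{11}
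$$

For all other $k$ the left side is at most $6B$.

*Step 3: conclusion.* Subtract the recursions (6) for the two runs and solve backwards from $k=K$. Since $|\Delta u^{(0)}(x)|=\delta$, (11) yields

$$
\delta\le3a\lambda^{-K}+\sum_{k<K}\lambda^{-k-1}\sum_{j=0}^2|\Delta c_j^k|
\le3B\rho\lambda^{-K}+\frac\delta2+\frac{6B\lambda^{-K'}}{\lambda-1}.
$$

Here $\lambda^{-K'}\le(24/\ell)^\theta$, and $\lambda^{-K}$ decays exponentially in $\rho$. Hence $\delta\le C_\tau B\rho^{-\theta}$. ∎

**Corollary 2** *Fix $\tau\in(2/3,1]$, $\alpha>0$, the window size $H$ and a positive noise variance. Let $f$ be any image with values in $[0,1]$ plus independent centered Gaussian noise of this variance at each pixel, and let $\mathbf p^{(0)}=0$. With probability $1-O(h^\theta\log(1/h))$, every cross pixel locks and*

$$
\liminf_{k\to\infty}\|u^{(k)}-u^*\|_{\mathcal H}\ge A_\tau\,\alpha\sqrt{|X|}-O\big(h\sqrt{\log(1/h)}\big).
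$$

*The constants do not depend on the underlying image.*

*Proof* Let $s$ be the standard deviation and $M=1+s\sqrt{6\log N}$. A union bound shows that $|f|\le M$ on $\Omega$ with probability at least $1-2h$. Moreover, $B=O(\sqrt{\log N})$.

The $\hat s_i^{(k)}$ depend continuously on $f$, so locking is a measurable event. Conditioned on all other pixels, $f(x)$ has density at most $(s\sqrt{2\pi})^{-1}$. By Theorem 2, the probability that $|f|\le M$ and $x$ does not lock is $O(B^{1+\theta}h^\theta)$. Sum this over the fixed number of cross pixels and use $\theta\le1$. The error bound follows from Proposition 3(i) and $ha=\alpha$. ∎

## 5 Accuracy Above the Threshold

The oscillation has amplitude of order $\alpha/h$, but by Proposition 1 it acts on bounded local images. This limits its effect on the other pixels.

### 5.1 An Upper Bound for All Weights

**Theorem 3** *Let $\tau\in(0,1]$ and $\mathbf p^{(0)}\in C$. For windows and $|f|\le M$, we have for all $K\ge1$*

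$$
\frac1K\sum_{k<K}\Big(\|v^{(k)}-u^*\|^2_{\ell^2(\Omega\setminus X)}+(1-\tau)\|v^{(k)}-u^{(k)}\|^2_{\ell^2(\Omega\setminus X)}\Big)\le\frac{h^2W_0}{\tau K}+32\,\alpha Bh|X|. \tag{12}
$$

*Consequently,*

$$
\limsup_{K\to\infty}\frac1K\sum_{k<K}\|v^{(k)}-u^*\|_{\mathcal H}^2\le(32\alpha Bh+4B^2h^2)\,|X|. \tag{13}
$$

*Estimate (12) also holds for every partition with $X=\emptyset$, and in that case $v^{(k)}\to u^*$.*

*Proof* Fix $k$ and omit it from the notation. Put $w_i=u_i-u^*$ and $\hat\sigma_i=\sigma_i+d_i=\operatorname{div}(\hat{\mathbf p}_i-\mathbf p_i^*)$. Let $\chi$ be the indicator function of $\Omega\setminus X$. Then

$$
\sum_i\langle\chi w_i,\hat\sigma_i\rangle=-\sum_i\sum_{e\in E_i}\nabla(\chi w_i)(e)\,(\hat{\mathbf p}-\mathbf p^*)(e).
$$

Alignment gives $\nabla w_i(e)\,(\hat{\mathbf p}-\mathbf p^*)(e)\ge0$ for $e\in E_i$. Edges that do not meet $X$ therefore contribute nonpositive amounts. There are $4|X|$ other edges. If such an edge belongs to $E_i$, its endpoint outside $X$ lies in $\Omega_i$, where $|w_i|\le2B$. Hence

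$$
\sum_i\langle\chi w_i,\hat\sigma_i\rangle\le16\,aB|X|. \tag{14}
$$

If $X=\emptyset$, this holds for any partition.

At a pixel touched by exactly two subdomains $i,j$, we have $w_i=\hat\sigma_i+\sigma_j$, and so $2w_i\hat\sigma_i=w_i^2+\hat\sigma_i^2-\sigma_j^2$. At a pixel touched only by $i$, we have $w_i=\hat\sigma_i$. In both cases, summing over the subdomains touching the pixel gives

$$
2\sum_iw_i\hat\sigma_i\ge\sum_i\big(w_i^2+\hat\sigma_i^2-\sigma_i^2\big)
=\sum_i\Big(w_i^2+(1-\tau)d_i^2+\frac{(\sigma_i+\tau d_i)^2-\sigma_i^2}{\tau}\Big).
$$

On $\Omega_i$ we have $w_i=v-u^*$ and $d_i=v-u$. Sum over $\Omega\setminus X$ and over $k<K$. The last term telescopes, since $\sigma_i^{(k+1)}=\sigma_i+\tau d_i$. Using (14) and multiplying by $h^2/K$ gives (12).

Estimate (13) follows because $|v^{(k)}-u^*|\le2B$ on $X$. If $X=\emptyset$, (12) shows that the squared errors are summable. ∎

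*Remark 1* The use of local primal solutions goes back to Lee and Nam [7]. For two subdomains, the iteration with $\tau=1$ is well known to consist of two interleaved sequential iterations. The point of Theorem 3 is the case $X\ne\emptyset$, in which the iteration can be unstable.

**Corollary 3** *In the setting of Corollary 2, let $2/3<\tau<1$. Then the lower and upper limits, as $K\to\infty$, of $\frac1K\sum_{k<K}\|u^{(k)}-u^*\|^2_{\mathcal H}$ both converge in probability to $A_\tau^2\alpha^2|X|$ as $h\to0$.*

*Proof* Work on the event from the proof of Corollary 2, on which all cross pixels lock and $Bh\to0$. By (12), the long-run contribution of $\Omega\setminus X$ is at most $64\alpha Bh|X|/(1-\tau)$. By Proposition 3(i), each cross pixel contributes $(A_\tau\alpha+O(Bh))^2$. ∎

### 5.2 A Matching Example

The example consists of white squares on a black background. Each square is bordered on one side by a gray line, one pixel thick, which ends next to a cross pixel. The exact solution lowers the gray value through both ends of the line. Locking removes, on average, the effect of one end.

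**Theorem 4** *For every $\tau\in(2/3,1]$ there is $a_\tau\ge1$ with the following property. For every decomposition into windows and every $\alpha$ with $a_\tau h\le\alpha\le H/51$, there is an image $f$ with values in $[0,1]$ such that Algorithm 1 with $\mathbf p^{(0)}=0$ satisfies*

$$
\frac{\alpha h|X|}{50}\le\liminf_{K\to\infty}\Big\|\frac1K\sum_{k<K}v^{(k)}-u^*\Big\|^2_{\mathcal H}
\le\limsup_{K\to\infty}\frac1K\sum_{k<K}\|v^{(k)}-u^*\|^2_{\mathcal H}\le40\,\alpha h|X| .
$$

*The last inequality holds for all images with values in $[0,1]$. The first also holds with $u^{(k)}$ in place of $v^{(k)}$.*

*Proof* With $M=1$ we have $B\le55/51$. Since $h\le\alpha$, the last inequality follows from (13). The middle one follows from convexity.

*Construction.* Let $L=\lceil24a\rceil$. Then $L\le25a$ and $2L+1\le n$. For $x\in X$ define the line and the square

$$
R_x=\{x-j\mathbf e_1:1\le j\le L\},\qquad Q_x=\{z+j\mathbf e_2:z\in R_x,\ 1\le j\le L\}.
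$$

Both lie in the window containing $x-\mathbf e_1$. Set $f=1/2$ on each $R_x$, $f=1$ on each $Q_x$, and $f=0$ on the remaining pixels outside $X$.

Choose the values on $X$ independently and uniformly in $[0,1/4]$. By Theorem 2, each cross pixel locks with probability at least $1/2$ if $a_\tau$ is large enough. We may therefore fix these values so that at least half of the cross pixels lock.

For a horizontal run $S\subset R_x$ of consecutive pixels, let $e_-$ and $e_+$ be the horizontal edges entering and leaving $S$. If $w=f+\operatorname{div}\mathbf q$, then

$$
\sum_{z\in S}\big(w(z)-\tfrac12\big)=\mathbf q(e_+)-\mathbf q(e_-)+\sum_{z\in S}\big(\mathbf q(z,z+\mathbf e_2)-\mathbf q(z-\mathbf e_2,z)\big). \tag{15}
$$

*The exact solution.* We claim that

$$
u^*\le\tfrac12-2a/L\qquad\text{on }R_x. \tag{16}
$$

Consider the two horizontal neighbors of $R_x$ and the pixels $z-\mathbf e_2$ with $z\in R_x$. Since $n\ge2L+1$, each of them lies in a square of side $L$ on which $f\le1/4$. By Proposition 1, at these pixels

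$$
u^*\le\tfrac14+4a/L\le\tfrac12-2a/L .
$$

Suppose that (16) fails, and let $S$ be a maximal run on which $u^*|_{R_x}$ attains its maximum. Alignment gives $\mathbf p^*(e_-)=a$, $\mathbf p^*(e_+)=-a$, and $\mathbf p^*(z-\mathbf e_2,z)=a$ for $z\in S$. The right side of (15) is then at most $-2a$. Thus the maximum is at most $\frac12-2a/|S|\le\frac12-2a/L$, a contradiction.

*The local images.* Put $\pi_k=\hat{\mathbf p}^{(k)}(x-\mathbf e_1,x)$. We claim that

$$
v^{(k)}\ge\tfrac12-(a-\pi_k)/L\qquad\text{on }R_x. \tag{17}
$$

Let $\Omega_i$ contain $R_x$, and use (15) with $w=u_i^{(k)}$ and $\mathbf q=\hat{\mathbf p}_i^{(k)}+\sum_{j\ne i}\mathbf p_j^{(k)}$. We may assume $\min_{R_x}w<1/2$. Let $S$ be a maximal run on which this minimum is attained.

Proposition 1 gives $w\ge1-4a/L\ge5/6$ on $Q_x$. Hence $\mathbf q(z,z+\mathbf e_2)=a$ for $z\in S$, and the last sum in (15) is nonnegative. If $S\ne R_x$, alignment gives $\mathbf q(e_+)=a$ or $\mathbf q(e_-)=-a$. The right side of (15) would then be nonnegative, which is impossible. So $S=R_x$, and the right side is at least $\pi_k-a$. This proves (17).

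*Conclusion.* By (16) and (17), $v^{(k)}-u^*\ge(a+\pi_k)/L$ on $R_x$. If $x$ locks, the averages of $\pi_k$ tend to zero. In the lower limit, $R_x$ therefore contributes at least

$$
h^2L\,(a/L)^2\ge\alpha h/25
$$

to the squared error of the averaged image. The lines $R_x$ are disjoint and at least $|X|/2$ cross pixels lock, which proves the first inequality.

Finally, $v^{(k)}-u^{(k)}=(s_i^{(k+1)}-s_i^{(k)})/\tau$ on $\Omega_i$, and the sequences $(s_i^{(k)})_k$ are bounded. The averages of $u^{(k)}$ and $v^{(k)}$ thus differ by $O(1/K)$. ∎

*Remark 2* (a) The threshold $2/3$ comes from the way [6] assigns edges to windows. At each cross pixel $x$, reassign the edge $(x-\mathbf e_1,x)$ to the window of $x$, and the edge $(x-\mathbf e_1-\mathbf e_2,\,x-\mathbf e_1)$ to the window of $x-\mathbf e_1$. Then no pixel is touched by more than two windows, so $\Lambda\le2$. The proofs of Theorem 1 and of the case $X=\emptyset$ in Theorem 3 apply unchanged. After moving these two unknowns per cross point, $u^{(k)}\to u^*$ for every $\tau<1$, and $v^{(k)}\to u^*$ also for $\tau=1$.

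(b) Propositions 1 and 2 use the componentwise constraint in (1), and Proposition 2 uses planarity. We make no claim about the analogues of Theorems 2–4 for the isotropic constraint, for three dimensions, or for the regularized local solvers of [6, Section 4].
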